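\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\uval}{\overline{\mathsf{val}}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Polytopal Stochastic Games with Hidden Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study two-player turn-based stochastic games in which some transition probabilities are fixed but unknown. Together they form a point of a given rational polytope, so they may be correlated across states. One player has to learn them while playing, and her opponent knows them. Assuming that all points of the polytope have the same support, we prove that the value the uninformed player can guarantee is computable to any precision, in triply exponential time. This holds for parity and for average reward objectives, with no ergodicity condition. Under the same assumption parity games are determined, whereas average reward games need not be. The main step is a reduction to a game of bounded duration. For finitely many candidate models, the bound depends neither on their number nor on how close they are to each other.
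\end{abstract}

\section{Introduction}

Stochastic games are a standard model for a controller that faces both random events and an adversary. The probabilities in such a model usually come from measurements, and they are known only up to some constraints. Castro and D'Argenio~\cite{CD25} proposed \emph{polytopal stochastic games} (PSGs) to account for this. In a PSG, the distribution used at a state is picked from a polytope anew at each visit. They proved that these games are determined for reachability and several reward objectives, and that they can be solved by keeping only the vertices of the polytopes.

A quantity that has been poorly measured, however, does not change from one visit to the next. It may also affect many states at once: the slipperiness of a patch of ground matters in every configuration in which a robot stands on it. Choosing it afresh at each step can be far too pessimistic. It ignores these correlations, and it ignores that the controller can learn from what she sees.

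In this paper we extend PSGs with \emph{hidden states}. The distributions of all hidden states together form an \emph{environment}, which is a point of one polytope and stays fixed during the play. Player $\Box$ observes only the sequence of states. Her opponent $\Diamond$ also knows the environment. The \emph{robust value} is the supremum of the payoffs that she can guarantee with a single strategy, in all environments and against all opponents. Vertices no longer suffice in this model. Nor do general methods for partial observation apply, since undiscounted values of partially observable Markov decision processes (MDPs) cannot be approximated~\cite{MHC03}.

We assume that the game has \emph{fixed support}, that is, the environments agree on which transitions are possible. For parity and average reward objectives we then prove that the robust value can be approximated to any precision in triply exponential time, and that finite memory and randomization suffice to play nearly optimally. For parity objectives we also prove determinacy. Determinacy can fail for average reward, and it can fail for parity if the support is not fixed.

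The difficulty lies in the opponent. In an MDP, the graph tells us which distributions can be sampled for free: those inside end components. In a game, $\Diamond$ can grant or deny each sample, and each of these decisions is itself evidence about the environment. What can be learned thus depends on the current belief of $\Box$, and these beliefs form a space of infinite dimension. We show that the whole interaction can nevertheless be compressed, with an error of $\eps$, into a bounded number of rounds of a \emph{disclosure game}. For any finite set of environments with common support, this number depends only on the number of states, the least positive probability and $\eps$. Because of this uniformity we can fix the duration first and choose a fine enough lattice in the polytope afterwards.

\paragraph{Related work.}
The distinction between choosing probabilities once and choosing them at each step is classical for interval Markov chains~\cite{SVA06}. For MDPs whose polytopes are independent across states and actions, parity objectives are solved in~\cite{ACG26}. Correlated, or non-rectangular, uncertainty is already NP-hard for discounted MDPs~\cite{WKR13}. For those models, Suilen and P\'erez~\cite{SP26} show that the exact threshold problem is undecidable and that the value can be approximated. Discounting supplies a horizon that our objectives lack. Wang and Si~\cite{WS26} characterize the robust average reward of weakly communicating MDPs, where learning has no lasting cost.

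Multiple-environment MDPs~\cite{RS14} have finitely many environments and no opponent. Their parity value can be approximated~\cite{CDRS25,BR26}, even when supports differ, and we borrow from this line of work the idea of sampling inside end components. Games in which finitely many environments differ only in their terminal payoffs are multi-objective reachability games, whose values were approximated by Ashok et al.~\cite{ACKWW20}. We know of no earlier approximation algorithm for undiscounted games with an informed opponent and a continuum of environments.

Our model is a game with incomplete information on one side, and we use the martingale of posterior beliefs of Aumann and Maschler~\cite{AM95}. Such games may lack a value for long-run averages, as Sorin showed for concurrent games~\cite{Sor84}. Positive results for finitely many types are known for recursive games~\cite{RV00} and for absorbing games~\cite{Zil24}. The noise in our rounding procedure is the geometric noise of differential privacy~\cite{GRS12}.

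\paragraph{Outline of the paper.}
Section~\ref{sec:example} gives a small example, and Section~\ref{sec:prelim} collects known facts. We define the model in Section~\ref{sec:model} and reach the main theorems in Section~\ref{sec:main}. Every proof that is omitted or sketched there is given in full in the Appendix.

\section{Two lanes, a test track and a gatekeeper}\label{sec:example}

A robot must cross a slope along one of two lanes. The tilt of the slope is described by an unknown $u\in[\frac14,\frac34]$. The left lane succeeds with probability $u$, and the right lane with probability $1-u$. Before choosing, the robot may drive around a test track as often as she likes. On each lap she drifts with probability $u$ and comes back unharmed.

If an adversary picks $u$ at each step, as in a PSG, the robot crosses with probability $\frac14$. If $u$ is fixed and we keep only the vertices $\frac14$ and $\frac34$, she can learn which one holds, and the value is $\frac34$. The robust value is $\frac12$: a fair coin guarantees this much, and nothing does better when $u=\frac12$.

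Now put a gatekeeper who knows $u$ in front of the track. Before each lap he may turn the robot away, but doing so opens a shortcut for her with some probability. Whether this price is worth paying depends on $u$ and on what she has learned so far. Hence the graph no longer determines how many samples she gets. Moreover, by letting her in or turning her away, he tells her something about $u$.

\section{Preliminaries}\label{sec:prelim}

We write $\Dist(S)$ for the set of distributions on a finite set $S$. Polytopes are nonempty and are given by rational linear inequalities. For $\rho\in S^\omega$, $\Inf(\rho)$ is the set of states that occur infinitely often in $\rho$.

We consider two kinds of payoff $f:S^\omega\to[0,1]$. For a \emph{parity} objective, states have integer priorities, and $f(\rho)$ is $1$ if the largest priority in $\Inf(\rho)$ is even and $0$ otherwise. For \emph{average reward}, states have rational rewards $r(s)\in[0,1]$, and $f(\rho)=\liminf_j\frac1j\sum_{i<j}r(\rho_i)$. Both are prefix independent. A payoff is \emph{submixing} if an interleaving of two infinite sequences never pays more than the better of the two. The $\limsup$ average, written $\bar f$, is submixing.

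We abbreviate ``memoryless and deterministic'' to MD. On a recurrent class of a finite Markov chain, $f$ is almost surely constant, and we call this constant the payoff of the class. We use two known facts.
\begin{description}
\item[(F1)] In a finite turn-based stochastic game of perfect information with a parity objective, both players have MD strategies that are optimal from every state~\cite{CJH04}. If the payoff is bounded, Borel, prefix independent and submixing, the maximizer has such a strategy~\cite{GK23}.
\item[(F2)] In a finite MDP, under any strategy, the state-action pairs used infinitely often almost surely form an end component~\cite{BK08}. Almost surely, $f$ is at least the least payoff of a recurrent class of an MD strategy inside that component.
\end{description}
For parity, the last statement follows by steering towards a state of largest priority. For average reward, it follows from the optimality equations of a communicating MDP~\cite{Put94} and the strong law for martingales.

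Let $X$ be a finite set. A \emph{weight} is a vector $\mu\in\mathbb{R}_{\ge0}^X$, and $|\mu|$ is the sum of its entries. Inequalities between vectors are componentwise. A \emph{valuation} is a monotone, subadditive and positively homogeneous function $F$ on weights with $0\le F(\mu)\le|\mu|$. It is convex and $1$-Lipschitz for the $\ell_1$-norm. The set
\[
A(F)=\{z\in[0,1]^X\mid z\cdot\nu\le F(\nu)\text{ for all weights }\nu\}
\]
is compact, convex and downward closed in $[0,1]^X$. Moreover $F(\mu)=\max_{z\in A(F)}z\cdot\mu$, since $\mu\mapsto F(\max(\mu,0))$ is sublinear on $\mathbb{R}^X$ and hence a support function. For valuations $F_1,\dots,F_m$,
\begin{equation}\label{eq:dual}
\max\Big\{z\cdot\mu \Bigm| z\in\bigcap_iA(F_i)\Big\}
=\min\Big\{\sum_iF_i(\mu_i)\Bigm|\mu=\sum_i\mu_i,\ \mu_i\ge0\Big\}.
\end{equation}
Indeed, the right-hand side is a valuation $F$ with $A(F)=\bigcap_iA(F_i)$.

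\section{Polytopal Stochastic Games with Hidden Parameters}\label{sec:model}

The players' states are those of a PSG. The new ingredient is a third kind of state, whose distributions are constrained jointly.

\begin{definition}
A \emph{PSG with hidden parameters} is a tuple $(S,(S_\Box,S_\Diamond,S_\circ),\Theta,K)$. The finite set $S$ is partitioned into the states of $\Box$, the states of $\Diamond$ and the \emph{hidden states}. The map $\Theta$ assigns to each $s\in S_\Box\cup S_\Diamond$ a nonempty finite set of polytopes in $\Dist(S)$. Finally, $K\subseteq\Dist(S)^{S_\circ}$ is a polytope, whose points $x=(x_c)_{c\in S_\circ}$ are the \emph{environments}. The game has \emph{fixed support} if, for each $c\in S_\circ$, the support of $x_c$ is the same for all $x\in K$.
\end{definition}

At a player's state $s$, the owner picks a distribution from a polytope in $\Theta(s)$. At a hidden state $c$, the distribution $x_c$ is used. As in~\cite{CD25}, strategies see the states of the play but not the chosen distributions. With $S_\circ=\emptyset$ we recover PSGs.

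Only the mean of a randomized choice affects the play, and this mean is a convex combination of vertices. So let $\Act(s)$, the set of \emph{actions} at $s$, consist of the vertices of the polytopes in $\Theta(s)$. A strategy maps each history that ends in a state $s$ of its owner to $\Dist(\Act(s))$. We also describe strategies by means of private randomized memory. As in Kuhn's theorem, this adds no power: given the history of states, the law of a player's next action depends neither on the hidden distributions nor on the other player's strategy.

Let $\E^{\sigma,\tau}_{x,s}$ denote expectation in environment $x$, from state $s$, when $\Box$ plays $\sigma$ and $\Diamond$ plays $\tau$. Fix an initial state $s_0$. The \emph{robust value} and the \emph{upper value} are
\[
\val(K)=\sup_\sigma\inf_{x\in K}\inf_\tau\E^{\sigma,\tau}_{x,s_0}[f],
\qquad
\uval(K)=\inf_{\mu,(\tau_x)}\sup_\sigma\sum_x\mu(x)\,\E^{\sigma,\tau_x}_{x,s_0}[f].
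\]
Here $\mu$ ranges over the finitely supported distributions on $K$, and $\Diamond$ uses one strategy $\tau_x$ for each environment. We define $\val(X)$ for $X\subseteq K$ in the same way. Clearly $\val(K)\le\uval(K)$, and the game is \emph{determined} if equality holds.

Parity objectives cover all $\omega$-regular ones. The product with a deterministic parity automaton makes copies of the hidden states, and equality between the copies is a linear constraint.

Unlike PSGs, these games are not always determined.

\begin{proposition}\label{prop:undetermined}
There are undetermined games (1) with fixed support and an average reward objective, and (2) with a parity objective and without fixed support.
\end{proposition}
\begin{proof}
(1) The parameter is $y\in[-\frac18,\frac18]$. A lottery worth $v$ is a hidden state that leads to a sink of reward $1$ with probability $v$, and to a sink of reward $0$ otherwise. An initial fair coin leads either to a lottery worth $\frac12-y$, or to a cycle with one state of each player, both of reward $\frac12$. Player $\Diamond$ can leave the cycle for a lottery worth $\frac12+y$, and $\Box$ for one worth $\frac12+2y$. Averaged over the coin, the payoff is $\frac12$ if he leaves, $\frac12+\frac y2$ if she leaves, and $\frac12-\frac y2$ if nobody does.

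Fix $\sigma$, and let $a$ be the probability that she eventually leaves if he never does. For $y=-\frac18$ he can leave very late, and for $y=\frac18$ he can stay forever. So $\sigma$ guarantees at most $\frac12+\frac1{16}\min(-a,2a-1)\le\frac12-\frac1{48}$. Now fix $\mu$ and $(\tau_x)$, and let $N$ be the event that he never leaves if she does not. Staying forever pays $\frac12-\frac12\E[y\mathbf 1_N]$. Leaving at a time that tends to infinity pays $\frac12+\frac12\E[y\mathbf 1_N]$ in the limit. Hence $\uval(K)\ge\frac12$.

(2) A coin shows heads with probability $u\in[0,\frac12]$. Player $\Box$ tosses it as often as she likes and must eventually declare whether $u=0$. A copy of the coin is then tossed forever. She wins if she declared $u>0$ and heads appears, or declared $u=0$ and it never appears. Long sampling gives $\uval(K)=1$. If $\sigma$ declares $u=0$ with probability $a$ when $u=0$, it does so with probability at least $a-o(1)$ as $u\to0$. Hence $\val(K)\le\frac12$.
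\qed
\end{proof}

\section{Discretizing Games with Hidden Parameters}\label{sec:main}

From now on the game has fixed support, $f$ is a parity or average reward objective, and $\eps\in(0,1)$ is rational. Let $n=|S|$. Let $p\in(0,\frac12]$ be a rational lower bound on the positive entries of all actions and all environments. It suffices to inspect vertices, so $p$ can be taken of polynomial bit size.

We first describe the finite game to which we reduce. Let $\sigma$ be an MD strategy of $\Box$. Under $\sigma$, the actions \emph{available} at $s$ are $\sigma(s)$ if $s\in S_\Box$, all of $\Act(s)$ if $s\in S_\Diamond$, and $x_s$ if $s\in S_\circ$. Given $M\subseteq S$, an available action at $s\in M$ is \emph{internal} if its support lies in $M$. Let $I_M(s)$ be the union of the supports of the internal actions at $s$, and call $(s,t)$ an \emph{internal edge} if $t\in I_M(s)$. A nonempty set $M$ is an \emph{end component of $\sigma$} if each of its states has an internal action and the internal edges make it strongly connected. None of this depends on $x$.

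In an end component, only $\Diamond$ can have non-internal actions. For such an action $a$ at $s$, let $q(a)=a(S\setminus I_M(s))\ge p$, and let $\hat a$ be $a$ conditioned on $S\setminus I_M(s)$.

A \emph{partial environment} $d$ is the restriction of an environment to a set of hidden states, which we always denote by $D$. Consider all recurrent classes $C\subseteq M$ with $C\cap S_\circ\subseteq D$ that arise from $\sigma$, $d$ and some MD strategy of $\Diamond$. Let $g(M,\sigma,d)$ be their least payoff, or $1$ if there are none.

\begin{definition}
Let $X\subseteq K$ be finite and nonempty, and let $T\in\mathbb N$. In the \emph{disclosure game} $\HH(X,T)$, player $\Diamond$ first picks $x\in X$ in secret. The public position is a pair $(s,d)$, initially $(s_0,\emptyset)$. In each round $\Box$ announces one of the following moves.
\begin{itemize}
\item A \emph{step}. One transition of the original game is played from $s$ in environment $x$, and the successor replaces $s$. The action of $\Diamond$, if any, remains secret.
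\item A \emph{trap} $(M,\sigma)$, where $M$ is an end component of $\sigma$ that contains $s$. Then $\Diamond$ gives one of three answers.
\begin{description}
\item[Exit.] He announces $s'\in M\cap S_\Diamond$ and secretly picks a non-internal action $a$ at $s'$. The new position is $(t,d)$, with $t$ drawn from $\hat a$.
\item[Disclose.] He announces $c\in(M\cap S_\circ)\setminus D$. The new position is $(c,\,d\cup\{c\mapsto x_c\})$.
\item[Stay.] The game ends with payoff $g(M,\sigma,d)$.
\end{description}
\end{itemize}
If the game has not ended after $T$ rounds, the payoff is $0$.
\end{definition}

A trap stands for playing $\sigma$ until $\Diamond$ breaks out, or until some new hidden state has been sampled many times. Since $\HH(X,T)$ is a finite zero-sum game with perfect recall, it has a value $\val\,\HH(X,T)$ and optimal strategies.

Our first goal is to show that few rounds are enough. Fix a finite nonempty $X\subseteq K$, and let $X_d$ be the set of environments in $X$ that extend $d$. For a weight $\mu$, let
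\[
V_s(\mu)=
\begin{cases}
\inf_{(\tau_x)}\sup_\sigma\sum_x\mu(x)\,\E^{\sigma,\tau_x}_{x,s}[f]&\text{for parity},\\[2pt]
\sup_\sigma\inf_{(\tau_x)}\sum_x\mu(x)\,\E^{\sigma,\tau_x}_{x,s}[f]&\text{for average reward}.
\end{cases}
\]
Using the larger quantity for parity is what will give determinacy.

\begin{lemma}\label{lm:step}
Each $V_s$ is a valuation, and the following hold for all weights.
\begin{enumerate}
\item If $s\in S_\Box$, then $V_s(\mu)=\max_{a\in\Act(s)}\sum_ta(t)V_t(\mu)$.
\item If $s\in S_\Diamond$, then $V_s(\sum_a\mu_a)\le\sum_tV_t(\sum_aa(t)\mu_a)$, where $a$ ranges over $\Act(s)$.
\item If $s\in S_\circ$, then $V_s(\mu)\le\sum_tV_t(\mu^{t})$, where $\mu^t(x)=\mu(x)x_s(t)$.
\end{enumerate}
\end{lemma}

Write $A_s=A(V_s)$. We think of $z\in A_s$ as a promise that $\Box$ can make at $s$, with one payoff for each environment. The next lemma comes from the game in which $\Diamond$ makes no use of his information until he decides to stop.

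\begin{lemma}\label{lm:frozen}
For every nonzero weight $\nu$ supported on $X_d$ there is an MD strategy $\sigma$ such that
\begin{enumerate}
\item $V_s(\nu)=\sum_t\sigma(s)(t)\,V_t(\nu)$ for all $s\in S_\Box$, and
\item for every end component $M$ of $\sigma$ there are $s\in M$ and $z\in A_s$ with $z\cdot\nu=V_s(\nu)$ and all entries of $z$ at most $g(M,\sigma,d)$.
\end{enumerate}
\end{lemma}

To play a trap, $\Box$ needs a single promise that is valid throughout $M$ and at all its exits. Equal values do not provide one, because two convex functions can agree at a point and have different slopes there. We avoid such points by a small perturbation. Only boundedly many directions are tested, so the dimension $|X|$ does not enter the estimate.

\begin{lemma}\label{lm:generic}
Let $\mu\in\Dist(X)$, let $W$ be a set of at most $k$ weights $w\le\mu$, where $k\geq1$, and let $\beta\in(0,1)$. Put $h=\beta^2/(6n^2k^2)$. There is a weight $\hat\mu$ with $\mu\le\hat\mu\le(1+\beta)\mu$ and the following property. If $|V_s(\hat\mu)-V_t(\hat\mu)|\le h\beta/2$, and $z\in A_s$ satisfies $z\cdot\hat\mu=V_s(\hat\mu)$, then
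\[
|V_t(\hat\mu+hw)-z\cdot(\hat\mu+hw)|\le4h\beta\qquad\text{for all }w\in W.
\]
\end{lemma}

Fix the constants
\[
L=\Big\lceil\frac{5n+3}{\eps}\Big\rceil,\quad \kappa=\frac1L,\quad k=2^n(L+1)(n+1)^2,\quad
c_0=\frac{p^n}{24n^3k^2}\Big(\frac{p^2}{15n^2}\Big)^3 .
\]
Consider a move at a position $(s,d)$ and a weight $\mu$ on $X_d$. A response of $\Diamond$, which may be randomized and depend on $x$, splits $\mu$ as $\sum_o\mu_o$ over the public outcomes $o$ of the round. Here $\mu_o(x)$ is $\mu(x)$ times the probability of $o$ given $x$. Put $V_o=V_t$ if $o$ leads to state $t$, and $V_o(\nu)=(g+\kappa)|\nu|$ if $o$ ends the game with payoff $g$. The move \emph{secures} $z$ if $\sum_oV_o(\mu_o)\ge z\cdot\mu$ for every such $\mu$ and every response.

Given $\sigma$ and $Q\subseteq S_\circ$, a \emph{$Q$-component} is a maximal set among the end components of $\sigma$ whose hidden states all lie in $Q$. Distinct $Q$-components are disjoint. The move \emph{prescribed} at $s$ is the trap $(M,\sigma)$ if $s$ lies in a $Q$-component $M$. Otherwise it is a step, with action $\sigma(s)$ if $s\in S_\Box$.

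\begin{lemma}\label{lm:plan}
Let $\mu\in\Dist(X_d)$, $\beta\in(0,1)$ and $Q\subseteq S_\circ$. Suppose that $\Var_\mu(x_c(t))\le(c_0\beta^3)^2$ for all $c\in Q$ and $t\in S$. Then there are an MD strategy $\sigma$ and vectors $z_s\in A_s$ such that, for every $s$, $z_s\cdot\mu\ge V_s(\mu)-\beta$ and the move prescribed at $(s,d)$ secures $z_s$.
\end{lemma}
\begin{proof}[Sketch]
By~(\ref{eq:dual}), the best common promise for a set $M$ is described by one decomposition of $\mu$. We take our test directions from these decompositions, perturb $\mu$ by Lemma~\ref{lm:generic}, and choose $\sigma$ by Lemma~\ref{lm:frozen}. The values are almost constant on each $Q$-component. One linear function therefore approximates all of them in the test directions, and it bounds the decomposition from below.
\qed
\end{proof}

Outside the $Q$-components, prescribed moves make progress in the following sense.

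\begin{lemma}\label{lm:rank}
For all $\sigma$ and $Q$ there is a map $\rk:S\to\{0,\dots,n-1\}$, constant on $Q$-components, with the following property. If $s\notin S_\circ\setminus Q$, then every action available at $s$ that is not internal to a $Q$-component has in its support a state of rank less than $\rk(s)$.
\end{lemma}

We can now bound the number of rounds.

\begin{proposition}\label{prop:horizon}
From $n$, $p$ and $\eps$ alone one can compute $T\le(p\eps)^{-2^{O(n)}}$ such that, for every finite nonempty $X\subseteq K$,
\[
\val\,\HH(X,T)\ \ge\ \min_{\mu\in\Dist(X)}V_{s_0}(\mu)-\eps .
\]
\end{proposition}
\begin{proof}[Sketch]
Each belief yields a plan by Lemma~\ref{lm:plan}. We score a plan by its promise, plus a bonus that grows geometrically as the rank decreases, plus a small multiple of an almost tangent affine minorant of a convex function of the belief. If a plan has become inaccurate, replacing it raises the last term. If it is still accurate, following it raises the bonus, unless an uncertain hidden state is sampled and the belief moves. The best score over all plans thus gains a fixed amount in expectation in each round, and it is bounded.
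\qed
\end{proof}

It remains to transfer a strategy from the disclosure game to the original one. There the environment need not lie in $X$, and sampling gives only estimates. Rounding each estimate separately could violate the constraints between hidden states. Instead, $\Box$ produces the coordinates of a noisy lattice point one after another. This is where we use that $K$ is a polytope.

\begin{proposition}\label{prop:simulation}
Given $T\ge1$, one can compute a finite nonempty set $X\subseteq K$ of rational points such that some randomized finite-memory strategy of $\Box$ guarantees $\val\,\HH(X,T)-\eps$ against all $x\in K$ and all $\tau$. Both $\log|X|$ and the bit size of the points are polynomial in $\log T$, $\log(1/\eps)$ and the size of the game.
\end{proposition}

The two propositions give our main result.

\begin{theorem}\label{th:main}
Consider a PSG with hidden parameters and fixed support, with a parity or average reward objective. For every rational $\eps\in(0,1)$ one can compute $T$ and a finite set $X\subseteq K$ such that
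\[
|\val(K)-\val\,\HH(X,T)|\le\eps\quad\text{and}\quad\val(K)\le\val(X)\le\val(K)+2\eps .
\]
Player $\Box$ can guarantee $\val(K)-2\eps$ with a randomized finite-memory strategy. For parity objectives the game is determined.
\end{theorem}
\begin{proof}
Take $T$ from Proposition~\ref{prop:horizon} and then $X$ from Proposition~\ref{prop:simulation}. We have
\begin{align*}
\val(K)&\le\val(X)\tag{$X\subseteq K$}\\
&\le\min\nolimits_{\mu\in\Dist(X)}V_{s_0}(\mu)\tag{by the definition of $V_{s_0}$}\\
&\le\val\,\HH(X,T)+\eps\tag{by Prop.~\ref{prop:horizon}}\\
&\le\val(K)+2\eps.\tag{by Prop.~\ref{prop:simulation}}
\end{align*}
This proves the inequalities, and it shows that the strategy of Proposition~\ref{prop:simulation} guarantees $\val(K)-2\eps$. For parity, $\uval(K)\le\min_\mu V_{s_0}(\mu)$. Hence $\uval(K)\le\val(K)+2\eps$ for every $\eps$.
\qed
\end{proof}

Since the disclosure game is finite, it can be solved by linear programming.

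\begin{theorem}\label{th:complexity}
For PSGs with hidden parameters and fixed support, with a parity or average reward objective, the robust value can be computed up to an additive error $\eps$ in time triply exponential in the size of the game and $\log(1/\eps)$.
\end{theorem}
\begin{proof}
There are at most exponentially many actions and traps, and $T$ and $|X|$ are at most doubly exponential. So the tree of $\HH(X,T)$ has at most triply exponential size. Its probabilities are rational. Its payoffs are rational too, and are found by enumerating MD strategies and solving linear systems. A zero-sum game with perfect recall can be solved in time polynomial in the size of its tree~\cite{KMS94}. Theorem~\ref{th:main} bounds the error.
\qed
\end{proof}

\section{Concluding remarks}

When uncertain probabilities are fixed and correlated, the vertex discretization of~\cite{CD25} fails. Under fixed support it can be replaced by two approximations: a bound on the number of rounds in which anything of consequence happens, and a lattice inside the polytope. The first does not use convexity, and it applies to any finite family of environments with common support.

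Our algorithm settles computability and is not meant to be practical. We have no matching lower bound. It would be interesting to know whether the number of rounds can be made singly exponential, and whether the method extends to concurrent moves or to games in which the polytopes of $\Diamond$ also depend on the environment.

\appendix
\section{Full proofs}

\begin{proof}[of Lemma~\ref{lm:step}]
Monotonicity, homogeneity and the bounds are immediate. For average reward, $V_s$ is a supremum of linear functions, so it is subadditive. For parity, take families $(\tau_x)$ and $(\tau'_x)$ that are nearly optimal for $\mu$ and $\mu'$. In environment $x$, let $\Diamond$ privately choose between $\tau_x$ and $\tau'_x$ with odds $\mu(x):\mu'(x)$. Against each $\sigma$, the payoff for the weight $\mu+\mu'$ is the sum of the two original payoffs. This gives subadditivity.

For item~2, let $\Diamond$ play $a$ in environment $x$ with probability proportional to $\mu_a(x)$. The weight that arrives at $t$ is then $\sum_aa(t)\mu_a$. In item~3 it is $\mu^t$. In item~1 it is $b(t)\mu$, where $b$ is the mean of the first action of $\Box$. From $t$ on, let $\Diamond$ use a nearly optimal family for this weight (for $\mu$ in item~1) in the parity case. In the average reward case, let him use nearly best responses to the continuation of $\sigma$. By prefix independence this proves ``$\le$'' in all three items.

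For ``$\ge$'' in item~1, $\Box$ plays a maximizing action. She continues with a nearly best response in the parity case, and with a nearly optimal strategy in the average reward case.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:frozen}]
We may assume $|\nu|=1$. Let $\mathcal G$ be the finite game of perfect information with states $S$, actions $\Act(s)$, and distributions $d_c$ for $c\in D$. Before each move, $\Diamond$ may \emph{stop} at the current state $t$ with payoff $V_t(\nu)$. He must stop if $t\in S_\circ\setminus D$. Formally, each state is preceded by a copy that belongs to $\Diamond$ and has the same priority or reward. Until he stops, all environments in the support of $\nu$ induce the same law on plays. For $\ell\in[0,1]$ put
\[
\psi_t(\ell)=\max\{z\cdot\nu\mid z\in A_t\cap[0,\ell]^X\}.
\]
For each objective we now define the payoff of unstopped plays, and we find an MD strategy $\sigma$ that guarantees $V_s(\nu)$ in $\mathcal G$ from every $s$.

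\emph{Parity.} Unstopped plays pay $f$. Stopping can be modelled by a lottery between a winning and a losing sink, so (F1) applies. Let $u_s$ be the value of $\mathcal G$ at $s$. In the original game, let $\Diamond$ follow his optimal MD strategy of $\mathcal G$ in every environment. When it would stop at $t$, let him switch to a nearly optimal family for $V_t(\nu)$. The history up to that point is independent of $x$. Hence $V_s(\nu)\le u_s$, and we take for $\sigma$ an optimal MD strategy of $\Box$.

\emph{Average reward.} An unstopped play $\rho$ pays $\min_{t\in\Inf(\rho)}\psi_t(\bar f(\rho))$. Stopped plays have a payoff of the same form, if we send them to sinks $t$ with constant $\psi_t$. This payoff is bounded, Borel and prefix independent. It is also submixing. Indeed, of two interleaved sequences, one has $\bar f$ at least that of the interleaving, its set $\Inf$ is contained in that of the interleaving, and each $\psi_t$ is nondecreasing. By (F1), it suffices to show that for every $\delta>0$ some strategy guarantees $V_s(\nu)-\delta$ from $s$.

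Let $\sigma^*$ be $\delta$-optimal for $V_s(\nu)$ in the original game. For a history $\rho_0\dots\rho_j$ with $\rho_0=s$, let $z_j(x)$ be the infimum over $\tau$ of the expected payoff of the continuation of $\sigma^*$ in environment $x$. Then $z_j\in A_{\rho_j}$ and $z_0\cdot\nu\ge V_s(\nu)-\delta$. Let $\Box$ play $\sigma^*$ in $\mathcal G$. Seeing her past actions does not help $\Diamond$: since $\sigma^*$ ignores them, he could sample them privately given the states. So his strategy amounts to a strategy of the original game together with a randomized stopping time.

Fix $x$ in the support of $\nu$. The process $z_j(x)$ is a bounded submartingale. It is at most the conditional expectation of $f$ given the past, which converges to $f$ almost surely. Hence the stopped process converges to some $z_*(x)$ with $\E[z_*(x)]\ge z_0(x)$, and $z_*(x)\le f\le\bar f$ on almost all unstopped plays. Put $z_*(x)=0$ outside the support of $\nu$.

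The sets $A_t$ are closed and downward closed. So $z_*\in A_t$ if the play stops at $t$, and $z_*\in A_t$ for every $t\in\Inf(\rho)$ if it does not stop. In both cases the payoff in $\mathcal G$ is almost surely at least $z_*\cdot\nu$. Its expectation is therefore at least $V_s(\nu)-\delta$.

\emph{Conclusion.} Player $\Diamond$ may stop right after a move of $\Box$. Together with Lemma~\ref{lm:step}, this gives item~1. For item~2, put $g=g(M,\sigma,d)$. The case $g=1$ is trivial. Otherwise take a recurrent class that attains $g$, and a state $s$ in it. From $s$, $\Diamond$ can realize this class in $\mathcal G$ without stopping. For parity, $g=0$, so $V_s(\nu)=0$ and $z=0$ works. For average reward we get $V_s(\nu)\le\psi_s(g)$, and a maximizer in the definition of $\psi_s(g)$ works.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:generic}]
Let $J=\lceil5n^2k/\beta\rceil$. Put $\hat\mu=\mu+h\sum_{w\in W}j_ww$, where the $j_w$ are independent and uniform in $\{1,\dots,J\}$. Since $hJk\le\beta$, we have $\mu\le\hat\mu\le(1+\beta)\mu$.

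Fix $s$, $t$, $w$ and all indices other than $j_w$. Write $\mu_j$ for the weight obtained with $j_w=j$, and let $\partial_j(s)=(V_s(\mu_{j+1})-V_s(\mu_j))/h$ for $j\ge0$. These slopes lie in $[0,1]$ and are nondecreasing in $j$. Call $j\geq1$ \emph{bad} if
\begin{enumerate}
\item[(a)] $\partial_j(s)-\partial_{j-1}(s)>\beta$, or
\item[(b)] $|V_s(\mu_j)-V_t(\mu_j)|\le h\beta/2$ and $|\partial_j(s)-\partial_j(t)|>2\beta$.
\end{enumerate}
At most $1/\beta$ indices satisfy (a). For (b), group the indices by the value of $\lfloor(\partial_j(s)+\partial_j(t))/\beta\rfloor$. This gives at most $3/\beta$ intervals, and on each of them $\partial_j(s)-\partial_j(t)$ varies by less than $\beta$. Suppose an interval contains an index that satisfies (b). Then $V_s-V_t$ changes by more than $h\beta$, always in the same direction, at each step of that interval. So the interval contains no second such index.

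Thus $j_w$ is bad with probability at most $4/(\beta J)$. There are at most $n^2k$ triples $(s,t,w)$, so some choice of the indices is bad for none of them. Take this choice, let $s,t,z,w$ be as in the statement, and put $j=j_w$. From $z\cdot\mu_j=V_s(\mu_j)$ and $z\cdot\mu_{j\pm1}\le V_s(\mu_{j\pm1})$ we get $\partial_{j-1}(s)\le z\cdot w\le\partial_j(s)$. Hence $|z\cdot w-\partial_j(t)|\le3\beta$, and the quantity in the statement is at most $h\beta/2+3h\beta$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:plan}]
Put $\eta=c_0\beta^3$, $\zeta=p^2/n$ and $\beta'=\beta\zeta/(15n)$.

\emph{Promises secured by traps.} Let $M\subseteq S$ be a nonempty set in which every state of $\Diamond$ has an internal action. Let $M'$ be the set of states in $M\cap S_\Diamond$ that also have a non-internal action. These notions do not depend on $\sigma$. For $s\in M'$ define the valuation
\[
F_{M,s}(\nu)=\min_{\nu=\sum_a\nu_a}\ \sum_{t\notin I_M(s)}V_t\Big(\sum_a\hat a(t)\nu_a\Big).
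\]
Here and in the sums below, $a$ ranges over the non-internal actions at $s$. For $\ell\in\{0,\kappa,2\kappa,\dots,1\}$ put
\[
Z(M,\ell)=[0,\ell]^X\cap\bigcap_{t\in M}A_t\cap\bigcap_{s\in M'}A(F_{M,s}).
\]
A trap $(M,\sigma)$ secures every element of $Z(M,\ell)$ as soon as $\ell\le g(M,\sigma,d)+\kappa$. The three constraints account for the answers Stay, Disclose and Exit, respectively.

\emph{Test directions.} For each pair $(M,\ell)$, use~(\ref{eq:dual}) to fix a decomposition
\[
\mu=\mu_*+\sum_{t\in M}\mu_t+\sum_{s\in M'}\sum_a\nu_{s,a}
\]
such that, with $e_s=\sum_{t\notin I_M(s)}V_t(\sum_a\hat a(t)\nu_{s,a})$,
\begin{equation}\label{eq:split}
\max_{z\in Z(M,\ell)}z\cdot\mu=\ell|\mu_*|+\sum_{t\in M}V_t(\mu_t)+\sum_{s\in M'}e_s .
\end{equation}
For $s\in M'$, let $b_s$ be the average of at most $n$ internal actions whose supports cover $I_M(s)$. Then $b_s(t)\ge p/n$ for $t\in I_M(s)$. Define
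\[
\omega_{s,a}=\frac{\zeta\,\nu_{s,a}}{q(a)},\qquad w_s=\sum_a\omega_{s,a},\qquad
w_{s,t}=\sum_a\frac{a(t)}{b_s(t)}\,\omega_{s,a}\quad(t\in I_M(s)).
\]
By the definition of $q(a)$,
\begin{equation}\label{eq:balance}
w_s-\sum_{t\in I_M(s)}b_s(t)\,w_{s,t}=\zeta\sum_a\nu_{s,a}.
\end{equation}
Let $W$ consist of all the weights $\mu_t$, $w_s$ and $w_{s,t}$, over all pairs $(M,\ell)$. Each is at most $\mu$, and $|W|\le k$. Apply Lemma~\ref{lm:generic} with $\beta'$ to obtain $\hat\mu$ and $h$. Then apply Lemma~\ref{lm:frozen} to $\hat\mu$ to obtain $\sigma$.

\emph{Values on a component.} Let $M$ be a $Q$-component of $\sigma$, and let $\bar x=\E_\mu[x]$. Since $\hat\mu\le2\mu$, the variance bound gives $\sum_x\hat\mu(x)|x_c(t)-\bar x_c(t)|\le2\eta$ for $c\in Q$. By Lemma~\ref{lm:step}.3,
\[
V_c(\hat\mu)\le\sum_t\bar x_c(t)V_t(\hat\mu)+2n\eta .
\]
By Lemmas~\ref{lm:step}.2 and~\ref{lm:frozen}.1, the same inequality holds without the error term for the internal actions of both players. Let $\Delta_t=\max_{s\in M}V_s(\hat\mu)-V_t(\hat\mu)$ for $t\in M$. It follows that $\Delta_t\le(\Delta_s+2n\eta)/p$ for each internal edge $(s,t)$. As $M$ is strongly connected and $p\le\frac12$,
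\[
\Delta_t\le2n\eta\,p^{-n}=h\beta'/2\qquad\text{for all }t\in M .
\]

\emph{A common promise.} Let $\ell$ be the least multiple of $\kappa$ that is at least $g(M,\sigma,d)$. Lemma~\ref{lm:frozen}.2 gives $s_1\in M$ and $z\in A_{s_1}\cap[0,\ell]^X$ with $z\cdot\hat\mu=V_{s_1}(\hat\mu)$. By Lemma~\ref{lm:generic},
\begin{equation}\label{eq:linear}
|V_t(\hat\mu+hw)-z\cdot(\hat\mu+hw)|\le4h\beta'\qquad(t\in M,\ w\in W).
\end{equation}
We bound the terms of~(\ref{eq:split}) from below. First, $\ell|\mu_*|\ge z\cdot\mu_*$. Second, subadditivity gives $hV_t(\mu_t)\ge V_t(\hat\mu+h\mu_t)-V_t(\hat\mu)$, so $V_t(\mu_t)\ge z\cdot\mu_t-5\beta'$.

Third, let $s\in M'$. Apply Lemma~\ref{lm:step}.2 with $\hat\mu$ spread over the internal actions as in $b_s$, and with weight $h\omega_{s,a}$ on each non-internal $a$. This gives
\[
V_s(\hat\mu+hw_s)\le\sum_{t\in I_M(s)}b_s(t)\,V_t(\hat\mu+hw_{s,t})+h\zeta e_s .
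\]
By~(\ref{eq:linear}) and~(\ref{eq:balance}), $e_s\ge z\cdot\sum_a\nu_{s,a}-8\beta'/\zeta$.

Adding up, the maximum in~(\ref{eq:split}) is at least $z\cdot\mu-13n\beta'/\zeta$. For every $s\in M$ we also have $z\cdot\mu\ge z\cdot\hat\mu-\beta'\ge V_s(\mu)-2\beta'$. So the maximum is at least $V_s(\mu)-\beta$. For all $s\in M$, let $z_s$ be a maximizer in~(\ref{eq:split}).

\emph{The other states.} For each $t$ choose $y_t\in A_t$ with $y_t\cdot\mu=V_t(\mu)$. Let $s$ lie in no $Q$-component. If $s\notin S_\Box$, put $z_s=y_s$. A step secures it by Lemma~\ref{lm:step}. If $s\in S_\Box$, put $z_s=\sum_t\sigma(s)(t)\,y_t$. This vector lies in $A_s$ by Lemma~\ref{lm:step}.1, and the step with action $\sigma(s)$ secures it. Finally, by Lemma~\ref{lm:frozen}.1,
\[
z_s\cdot\mu\ge\sum_t\sigma(s)(t)V_t(\hat\mu)-\beta'=V_s(\hat\mu)-\beta'\ge V_s(\mu)-\beta .
\]
\qed
\end{proof}

\emergencystretch=1em

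\begin{proof}[of Lemma~\ref{lm:rank}]
Partition $S$ into blocks: the $Q$-components, and singletons for the other states. We number the blocks $0,1,\dots$, starting with the states of $S_\circ\setminus Q$. After that, a block may be numbered once each of its available actions that is not internal to a $Q$-component has a numbered state in its support.

Suppose that the process gets stuck, and let $Y\ne\emptyset$ be the set of unnumbered states. Then each block in $Y$ has an action with support in $Y$ that is not internal to a $Q$-component. Consider the graph on $Y$ formed by the edges of all available actions with support in $Y$. Every state of $Y$ has such an action. A bottom strongly connected component $C$ of this graph is therefore an end component of $\sigma$, and its hidden states lie in $Q$. So $C$ is contained in a $Q$-component $M\subseteq Y$. The internal edges of $M$ belong to the graph, hence $C=M$. But $M$ has a non-internal action with support in $Y$, which gives an edge leaving $C$. This is a contradiction.
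\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:horizon}]
Put $R=4/(\kappa p)$, $B=(5n+3)\kappa\le\eps$ and $\xi_0=1$. For $0\le i\le n$ let
\[
\theta_i=\frac{\kappa\,\xi_i^2}{20R^n},\qquad\beta_i=\frac{\theta_i}{n+1},\qquad\xi_{i+1}=(c_0\beta_i^3)^2 .
\]
These sequences are decreasing. Let $\theta=\theta_n$ and $T=\lceil1/\theta\rceil$. We have $\log(1/\xi_{i+1})\le12\log(1/\xi_i)+O(n\log(n/(p\eps)))$, which gives the bound on $T$.

For $\nu\in\Dist(X)$, let $m(\nu)$ be the vector of all the moments $\E_\nu[x_c(t)]$ and $\E_\nu[x_c(t)^2]$. It is linear in $\nu$, and $\|m(\nu)\|^2\le2n$ in the Euclidean norm. Put
\[
U(\nu)=\sum_sV_s(\nu)+\|m(\nu)\|^2\in[0,3n].
\]

\emph{Plans.} For each $d$ and each $\mu_0\in\Dist(X_d)$ we fix a \emph{plan} $P$ for $d$ as follows. Let $v_c=\max_t\Var_{\mu_0}(x_c(t))$. There are at most $n$ hidden states, so for some $i\le n$ no $v_c$ lies in $(\xi_{i+1},\xi_i]$. Let $Q=\{c\mid v_c\le\xi_{i+1}\}$. Apply Lemma~\ref{lm:plan} to $\mu_0$, $\beta_i$ and $Q$ to obtain $\sigma$ and $(z_s)$, and take $\rk$ from Lemma~\ref{lm:rank}. Define
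\begin{align*}
\varphi(s)&=\theta_iR^{\,n-\rk(s)},\\
\Delta(\nu)&=\sum_s\big(V_s(\nu)-z_s\cdot\nu\big)+\|m(\nu)-m(\mu_0)\|^2,\\
\Lambda(\nu)&=U(\nu)-\Delta(\nu),\\
\Phi_P(s,\nu)&=z_s\cdot\nu+\varphi(s)+\kappa\Lambda(\nu).
\end{align*}
Then $\theta\le\theta_i\le\varphi(s)\le\kappa\xi_i^2/20\le\kappa$. Every term of $\Delta$ is nonnegative, and $\Delta(\mu_0)\le n\beta_i$. The function $\Lambda$ is affine on $\Dist(X)$.

\emph{The potential.} For $\nu\in\Dist(X_d)$ let
\[
\Psi(s,d,\nu)=2\kappa|D|+\sup_P\Phi_P(s,\nu),
\]
where $P$ ranges over the plans for $d$. Clearly $\Psi\le1+B$. The plan with $\mu_0=\nu$ has $\varphi(s)\ge(n+1)\beta_i$, and so
\begin{equation}\label{eq:fresh}
\Psi(s,d,\nu)\ge2\kappa|D|+V_s(\nu)+\kappa U(\nu).
\end{equation}
Now let $P$ be any plan for $d$. We have $\Phi_P(t,\nu)\ge V_t(\nu)+\kappa\Lambda(\nu)+\varphi(t)-\Delta(\nu)$. Use this if $\Delta(\nu)\le\varphi(t)/2$, and use~(\ref{eq:fresh}) with $U=\Lambda+\Delta$ otherwise. In both cases,
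\begin{equation}\label{eq:gain}
\Psi(t,d,\nu)\ge2\kappa|D|+V_t(\nu)+\kappa\Lambda(\nu)+\kappa\max\{\varphi(t)/2,\ \Delta(\nu)\}.
\end{equation}

\emph{One round.} Suppose that the position is $(s,d)$ and that $x$ has law $\mu\in\Dist(X_d)$. Let $\Box$ make the move prescribed by a plan $P$ for $d$, and fix a response of $\Diamond$. For an outcome $o$ of positive probability, let $\nu_o=\mu_o/|\mu_o|$ be the posterior. Let $\Psi_o$ be the potential at the new position and $\nu_o$, or $g+B$ if the game ends with payoff $g$. We claim that
\begin{equation}\label{eq:drift}
\E[\Psi_o]\ge2\kappa|D|+\Phi_P(s,\mu)+\theta .
\end{equation}
For every outcome we have
\[
\Psi_o\ge2\kappa|D|+V_o(\nu_o)+\kappa\Lambda(\nu_o)+b_o ,
\]
with $b_o$ as follows. After a step or an Exit, $b_o$ is the last term of~(\ref{eq:gain}). After Disclose, $b_o=2\kappa$, by~(\ref{eq:fresh}) for the enlarged domain and $U\ge\Lambda$. After Stay, $b_o=2\kappa$, by the choice of $B$.

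The move secures $z_s$, so $\E[V_o(\nu_o)]\ge z_s\cdot\mu$. The posteriors average to $\mu$, so $\E[\Lambda(\nu_o)]=\Lambda(\mu)$. Hence~(\ref{eq:drift}) follows once we show $\E[b_o]\ge2\varphi(s)$.

Suppose first that $s\notin S_\circ\setminus Q$, and condition on $x$ and on the choice of $\Diamond$. For Disclose and Stay, $b_o=2\kappa\ge2\varphi(s)$. For a step or an Exit, Lemma~\ref{lm:rank} shows that the next state has smaller rank than $s$ with probability at least $p$. (For an Exit, that state lies outside $M$, so passing from $a$ to $\hat a$ does not lower its probability.) The conditional expectation of $b_o$ is then at least $p\kappa R\varphi(s)/2=2\varphi(s)$.

Suppose now that $s\in S_\circ\setminus Q$, so that the move is a step. Choose $t$ with $\Var_{\mu_0}(x_s(t))>\xi_i$. Put $u=\|m(\mu)-m(\mu_0)\|$ and $v=\Var_\mu(x_s(t))$. Comparing first and second moments gives $3u+v\ge\xi_i$. The outcome $t$ has probability $y=\E_\mu[x_s(t)]\in(0,1]$, and it raises the mean of $x_s(t)$ by $v/y$. Therefore
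\[
\E[\Delta(\nu_o)]\ge u^2+\E\|m(\nu_o)-m(\mu)\|^2\ge u^2+v^2\ge\xi_i^2/10 .
\]
So $\E[b_o]\ge\kappa\xi_i^2/10\ge2\varphi(s)$. This proves~(\ref{eq:drift}).

\emph{Induction.} Consider the disclosure game with $j$ remaining rounds, from position $(s,d)$, with $x$ drawn from $\mu$. Let $G_j(s,d,\mu)$ be the minimum, over the strategies of $\Diamond$, of the payoff of a best response of $\Box$. We show that
\[
G_j\ge\Psi-B-\max\{0,\,1-j\theta\}.
\]
For $j=0$ this holds because $\Psi\le1+B$. For $j+1$, fix a strategy of $\Diamond$ and a plan $P$. Let $\Box$ make the prescribed move and then respond optimally. Given the outcome $o$, she obtains at least $\Psi_o-B-\max\{0,1-j\theta\}$. This is the induction hypothesis if the game continues, and it is clear if the game ends. Apply~(\ref{eq:drift}) and take the supremum over $P$ to complete the induction.

By~(\ref{eq:fresh}), $G_T(s_0,\emptyset,\mu)\ge V_{s_0}(\mu)-B$. By the minimax theorem, $\val\,\HH(X,T)=\min_\mu G_T(s_0,\emptyset,\mu)$.
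\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:simulation}]
\emph{The lattice.} Let $m=\dim K$. If $m=0$, the vectors of $\Z^m$ below are empty and the argument is unchanged. By linear programming~\cite{Sch86}, we can compute in polynomial time a rational point $x^0\in K$, an integer matrix $G$ with $m$ independent columns, and a rational $\zeta>0$ such that
\[
x^0+G[-\zeta,\zeta]^m\ \subseteq\ K\ \subseteq\ x^0+G\,\mathbb R^m .
\]
A subscript $D$ selects the coordinates or rows that belong to the states in $D$. Let $\gamma$ be $1$ plus the largest $\ell_1$-norm of a row of $G$. A solvable system of linear Diophantine equations has a solution of polynomial bit size~\cite[Ch.~5]{Sch86}. So there is a computable $\Gamma\ge1$ of polynomial bit size with the following property: for every $D$, each $y\in G_D\Z^m$ with $\|y\|_\infty\le2\gamma$ equals $G_De$ for some $e\in\Z^m$ with $\|e\|_1\le\Gamma$.

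Put $\eps'=\eps/4$, $\lambda=\eps'p/(T+2n)$ and $\alpha=\eps'/(2n\Gamma)$. Choose a rational $\delta\in(0,\lambda\zeta]$ and then an integer $N\ge1$ such that
\[
2m\exp\big(-\alpha(\lambda\zeta/\delta-1)\big)\le\eps',\qquad 2Tn^2\exp(-2N\delta^2)\le\eps' .
\]
Let $X=K\cap(x^0+\delta G\Z^m)$. We can take $\delta$ of polynomial bit size, and $|X|\le(1+1/\delta)^{n^2}$. This gives the size bounds.

Let $w$ be a random vector in $\Z^m$ with probabilities proportional to $\exp(-\alpha\|w\|_1)$. For $j\in\Z^m$ put $Y^j=x^0+\delta G(j+w)$. Each $Y^j$ gives positive probability to every point of the lattice.

\emph{The strategy.} Player $\Box$ keeps a simulated history of $\HH(X,T)$ and follows an optimal strategy of that game. She executes a step as one real transition. She executes a trap $(M,\sigma)$ by playing $\sigma$ until one of two events occurs.
\begin{itemize}
\item A non-internal edge $(s',t)$ is taken. She records an Exit from $s'$ to $t$.
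\item The play is at some $c\in(M\cap S_\circ)\setminus D$, and $N$ transitions from $c$ have been observed in this round. She stores their empirical distribution $\hat x_c$ and records a disclosure of $c$.
\end{itemize}
In the second case she must invent the disclosed distribution, which we call her \emph{report}. Put $D'=D\cup\{c\}$. By a fixed rule she picks $j\in\Z^m$ with
\begin{equation}\label{eq:fit}
\|\delta G_{D'}j-(1-\lambda)(\hat x-x^0)_{D'}\|_\infty\le\delta\gamma .
\end{equation}
She draws the report from the law of $Y^j_c$ conditioned on $Y^j_D=d$. She switches to an arbitrary MD strategy if there is no such $j$, if no point of $X$ extends the reports, or if $T$ rounds are over. This strategy needs only finite memory.

\emph{The reports are almost consistent.} Fix $x=x^0+Gu\in K$ and $\tau$. Let $j^*$ be $(1-\lambda)u/\delta$ rounded to a nearest integer vector. The first $N$ transitions from each hidden state in each round can be drawn in advance. So, by Hoeffding's inequality, all entries of all estimates are within $\delta$ of the truth, except with probability $\eps'$.

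When the estimates are this accurate, $j^*$ satisfies~(\ref{eq:fit}). Then $G_{D'}(j-j^*)=G_{D'}e$ for some integer vector $e$ with $\|e\|_1\le\Gamma$, and $Y^j_{D'}$ has the law of $Y^{j^*+e}_{D'}$. Its point probabilities are within a factor $\exp(\alpha\Gamma)$ of those of $Y^{j^*}_{D'}$. The conditional laws of the report under $j$ and under $j^*$ are thus within a factor $\exp(2\alpha\Gamma)$, and their total variation distance is at most $2\alpha\Gamma$. There are at most $n$ reports. So, except with probability $2\eps'$, we can couple the real play with an ideal play in which $\Box$ always uses $j^*$.

The ideal play can also be generated by drawing $\tilde x=Y^{j^*}$ at the start and reporting its coordinates. Indeed, the past then depends on $\tilde x$ only through the earlier reports. Given the past, $\tilde x$ therefore has the law of $Y^{j^*}$ conditioned on $Y^{j^*}_D=d$, in whatever order the states were disclosed.

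Except with probability $\eps'$ we have $\|w\|_\infty\le\lambda\zeta/\delta-1$. In that case
\[
\tilde x=(1-\lambda)x+\lambda x'\quad\text{for some }x'\in x^0+G[-\zeta,\zeta]^m\subseteq K .
\]
By convexity $\tilde x\in X$. We now condition on such an $\tilde x$.

\emph{Comparison with the disclosure game.} Change the ideal play so that \emph{steps} from hidden states use $\tilde x$ instead of $x$. Transitions inside traps still use $x$. There are at most $T$ steps, so the two plays can be coupled except with probability $T\lambda$.

The simulated history is now a play of $\HH(X,T)$ against the following strategy of $\Diamond$. He picks $\tilde x$ and follows $\tau$. When a trap is announced, he privately generates its execution from $\sigma$, $\tau$ and $x$. If it never ends, he answers Stay. If it ends at a sampled hidden state, he discloses that state. Otherwise he generates it up to the moment at which some action $a$ is found to take a non-internal edge, and he answers Exit with $a$. Conditionally on this, the target of the edge has law $\hat a$, as the disclosure game requires. Hence the expected simulated payoff is at least $\val\,\HH(X,T)$.

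The simulated payoff is $0$ unless some trap $(M,\sigma)$ never ends, and then it is $g(M,\sigma,\tilde x_D)$. In that case the real play stays in $M$ and visits $S_\circ\setminus D$ finitely often. By (F2), it almost surely pays at least $g(M,\sigma,x_D)$.

For parity, these two numbers are equal because the support is fixed. For average reward, each entry of $\tilde x$ is between $1-\lambda$ and $1+\lambda/p$ times the corresponding entry of $x$. By the Markov chain tree theorem~\cite{FW84}, the stationary probabilities of a recurrent class are proportional to sums of products of fewer than $n$ transition probabilities. So each stationary probability under $x$ is at least
\[
\Big(\frac{1-\lambda}{1+\lambda/p}\Big)^n\ge1-\frac{2n\lambda}p
\]
times the one under $\tilde x$. Thus $g(M,\sigma,x_D)\ge g(M,\sigma,\tilde x_D)-2n\lambda/p$.

Since payoffs lie in $[0,1]$, the total loss is at most $2\eps'+\eps'+T\lambda+2n\lambda/p\le\eps$.
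\qed
\end{proof}

\end{document}
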